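\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,times,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mypar}[1]{\smallskip\noindent\textbf{#1:}}

\title{Must Public Data Come First in Private Model Training?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private models are usually pretrained on public data and then fine-tuned with differential privacy. Ganesh et al.\ (2023) explained this practice with a task on which the two datasets succeed together but fail separately. Their task can also be solved by using the private data first, so it does not show that the public data is needed \emph{before} private training. We prove that it can be. We construct a loss on $\R^d$ with values in $[0,1]$ for which a gradient step on a single public example, followed by a step of DP-SGD, has exponentially small risk. Every algorithm that uses the private data first does essentially no better than a fixed guess, even with $\Omega(d)$ private examples, privacy parameter $\eps=\Omega(d)$, and $\Omega(d)$ bits of interactive feedback from the public data. All three bounds are tight for this task up to constants. The separation holds with limited in-distribution public data and with unlimited out-of-distribution public data. For convex Lipschitz tasks on which one public example suffices for pretraining, we show that postponing $m$ in-distribution public examples leads to worst-case excess risk $\Theta(1/m)$.
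\end{abstract}

\section{Introduction}\label{sec:intro}

Differential privacy (DP) \cite{DMNS} limits what a trained model can reveal about any one training example. Training from scratch under this constraint loses a great deal of accuracy. Much of it is recovered by starting from a model pretrained on public data \cite{LTLH,De}.

Ganesh, Haghifam, Nasr, Oh, Steinke, Thakkar, Thakurta and Wang \cite{GHN} proposed an explanation. Training first selects a basin of the loss and then optimizes inside it, and selection is the part that is hard to do privately. Their main theorem gives a task in dimension $m^4+m$, with $m$ public and $m^2$ private examples, on which either dataset alone has excess risk $\Omega(1)$. Public pretraining followed by private fine-tuning has excess risk $\tilde O(1/m)$.

That theorem shows that both datasets are needed, but it places no restriction on their order. In fact the order is immaterial for their task. The two blocks of its minimizer are the means of two blocks of the data. One can release a noisy private mean of the low-dimensional block, and afterwards fill in the other block with the public mean. This also has excess risk $\tilde O(1/m)$. The experiments in \cite{GHN}, on the other hand, find public data more valuable before private training than after it.

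We prove that the order can decide whether anything is learned at all. A lower bound of this kind must cover arbitrary private releases. The private phase need not output a model. It may publish synthetic data, noisy gradients at many points, or a fine-tuned model for each of many basins, and leave the public phase to choose among them. On our task, every such release is almost \emph{independent} of the data distribution. Yet once one public example has fixed a basin, the same private data is easy to use.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
 & \cite[Theorem 2.1]{GHN} & Theorem~\ref{thm:main}\\
\midrule
Algorithms ruled out & public only; private only & also private then public,\\
 & & even with $m^2$ bits of feedback\\
Privacy level ruled out & $\eps=1$ & every $\eps\le m^2$\\
Dimension & $m^4+m$ & $O(m^2)$\\
Range of the loss & $\Theta(m)$ & $1$\\
Lower bound on the risk & $\Omega(1)$ & $3/8-o(1)$\\
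Public examples used to pretrain & $m$ & $1$\\
Risk with pretraining ($\eps=1$) & $\tilde O(1/m)$ & $e^{-\Omega(m)}$\\
\bottomrule
\end{tabular}
\caption{The two separations, for $m$ public examples, $m^2$ private examples and $2^{-m}\le\delta=o(1/m^2)$. Both are unconstrained, and both upper bounds use gradient descent followed by DP-SGD on all parameters.}
\label{tab:compare}
\end{table}

\mypar{Main contributions}
Theorem~\ref{thm:main} separates pretraining from every algorithm in which private training learns little about the public data. On our task, private training has to receive $\Omega(d)$ bits about the public data, where $d$ is the number of parameters. The theorem also strengthens the quantitative bounds of \cite{GHN}, as Table~\ref{tab:compare} shows. The number of private examples that it rules out is linear in the dimension, which is optimal up to a logarithm among bounded losses with polynomial Lipschitz constant and radius. Theorem~\ref{thm:ood} gives the same separation with unlimited out-of-distribution public data.

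We then turn to convex Lipschitz losses. Theorem~\ref{thm:convex} shows that the wrong order can force excess risk $\Omega(1)$ with out-of-distribution public data, and $\Omega(1/m)$ with $m$ in-distribution public examples. Proposition~\ref{prop:reverse} matches the latter bound with a general algorithm that uses the private data first.

\subsection{Other Related Work}

The closest work is \cite{GHN}, from which we take the two-phase picture and the device of a gate that switches on a second loss inside a basin. Later work showed that for mean estimation, convex optimization and linear regression, combining the datasets is in the worst case no better than discarding the private data or treating all data as private \cite{BCM,Lowy,Ullah,STU}. Public data does help for learning VC classes \cite{ABM}, and a single public example removes the need for a range bound in Gaussian mean estimation under pure or concentrated DP \cite{BKS}. Lower bounds linear in the dimension are known for private non-convex empirical risk minimization \cite{GTU}, by reduction from selection \cite{SU}. These results concern which data is available. We know of no earlier separation between the two orders of use.

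Our proofs draw on several existing ideas. A hidden subspace of equivalent decryption keys appears in the traitor tracing scheme of \cite{BF}, and tracing was connected to DP in \cite{DNRRV}. Lemma~\ref{lem:decouple} is an analogue of the leakage resilience of random subspaces \cite{BKKV,ADVW}. There the leakage is short, whereas here it has unbounded length and satisfies only approximate DP. Labels that become usable once a mask is known were used in \cite{KLNRS} to separate adaptive from nonadaptive statistical queries. The convex example uses a maximum of exponentially many nearly orthogonal pieces, as in \cite{Feldman}, and a standard fingerprinting argument \cite{BUV,SU} in its Bayesian form \cite{Nar}. Proposition~\ref{prop:reverse} combines sample-and-aggregate \cite{NRS} with projection onto a public subspace \cite{ZWB}.

\subsection{Background on differential privacy and the order of data use}\label{sec:background}

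\begin{definition}[\cite{DMNS}]
A randomized algorithm $\mathcal A$ is $(\eps,\delta)$-DP if $\Pr[\mathcal A(D)\in O]\le e^\eps\Pr[\mathcal A(D')\in O]+\delta$ for all events $O$ and all datasets $D,D'$ that differ in one entry.
\end{definition}

For a loss $\ell:\calC\times\calD\to\R$ and a distribution $\tau$ on $\calD$, let $\calL(\theta)=\E_{z\sim\tau}\ell(\theta;z)$. The \emph{risk} of an algorithm with output $\theta$ is $\E\calL(\theta)-\min_\calC\calL$. Norms are Euclidean. A step of DP-SGD is a gradient step on the empirical loss with isotropic Gaussian noise added. For $\eps\in(0,1]$ and $\delta\in(0,1)$, put
\[
s=4\sqrt{\ln(2/\delta)}/\eps .
\]
Adding $N(0,s^2I)$ to a statistic of $\ell_2$-sensitivity $2$ is $(\eps,\delta)$-DP \cite[Theorem A.1]{DR}.

To describe the order of data use, we count the bits that private training receives about the public data.

\begin{definition}[$B$-bit algorithms]\label{def:bit}
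A curator holds the private dataset and an analyst holds the public dataset. They have independent randomness and unlimited computation. In each of $B$ rounds, the curator sends an arbitrary message and the analyst replies with one bit. The curator then sends a last arbitrary message, and the analyst outputs $\theta$. The algorithm is $(\eps,\delta)$-DP if, for every public dataset, the transcript is $(\eps,\delta)$-DP in the private dataset.
\end{definition}

The $0$-bit algorithms consist of a DP release followed by arbitrary processing with the public data. They include all public-only and all private-only algorithms. Taking $B>0$ also allows a learning rate, a clipping norm or a stopping time to be chosen adaptively on public data. Privacy is required of the transcript because otherwise the curator could hand over the raw dataset.

\section{Necessity of using public data first}\label{sec:construct}

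We begin with public and private examples drawn from one distribution. Section~\ref{sec:ood} treats distribution shift and convex losses.

\subsection{Pretraining on one in-distribution example}

Suppose that pretraining always leads to the same basin, in which a low-dimensional \emph{head} remains to be learned. The curator can then locate the basin internally and release only a noisy head, and the analyst can supply the basin later. To prevent this, we use exponentially many equally good basins, each with its own head. Every example names one good basin and carries information about the heads of all basins. The curator can estimate the head of any basin that it is told about. But it cannot reveal a good basin of its own, and it does not know which ones the analyst will see.

\subsection{Construction}\label{sec:construction}

Fix integers $p,k\ge1$ and let $r=20p$. For $u\in\F^r$ write $\bar u=(u,1)\in\F^{r+1}$. A \emph{basin} is a pair $x=(u,v)\in\calX:=\F^r\times\F^r$. We identify it with a vector in $\{\pm1\}^{2r}$ by mapping each bit $b$ to $(-1)^b$.

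\mypar{The distributions}
A task is a matrix $M=\binom{A}{H}$ with $A\in\F^{r\times(r+1)}$ and $H\in\F^{k\times(r+1)}$. The basin $x=(u,v)$ is \emph{good} if $v=A\bar u$. Its head $h(x)\in\{\pm1\}^k$ is given by $h_j(x)=(-1)^{(H\bar u)_j}$. To draw an example from $\tau_M$, choose a good basin $x$, an index $j\in[k]$ and a vector $y\in\F^r$ uniformly and independently, and output
\[
z=(x,j,y,c),\qquad c=A^\top y+H^\top e_j .
\]
The data domain is $\calD=\calX\times[k]\times\F^r\times\F^{r+1}$, and $\calT$ is the set of all $\tau_M$. An example assigns to each basin $x'=(u',v')$ the label
$\lambda_z(x')=(-1)^{\ip{c}{\bar u'}+\ip{y}{v'}}$.
For $z$ in the support of $\tau_M$,
\begin{equation}\label{eq:label}
\lambda_z(x')=h_j(x')\,(-1)^{\ip{y}{v'+A\bar u'}} .
\end{equation}
So the label is a coordinate of the head if $x'$ is good, and a fair coin otherwise.

\mypar{The loss function}
Let $\phi(t)=\frac12(1-t)_+^2$ for $t\ge0$, and $\phi(t)=1-\phi(-t)$ for $t<0$. This is a non-increasing $C^1$ function that equals $1$ on $(-\infty,-1]$ and $0$ on $[1,\infty)$. It satisfies $\phi'(0)=-1$ and $\phi(t)+\phi(-t)=1$. For $\theta=(\theta_1,\theta_2)\in\R^{2r}\times\R^k$ define
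\begin{gather*}
q(\theta_1)=\prod_{i=1}^{2r}\phi(2-|\theta_{1,i}|),\qquad
\ell_1=\frac12+\frac12\,\phi\Big(\frac{\ip{\theta_1}{x}}{\sqrt{2r}}\Big),\qquad
\ell_2=\phi\big(\lambda_z(\operatorname{sign}\theta_1)\,\theta_{2,j}\big),\\
\ell(\theta;z)=(1-q(\theta_1))\,\ell_1+q(\theta_1)\,\ell_2 .
\end{gather*}
The gate $q$ is $0$ if some $|\theta_{1,i}|\le1$, so the value of $\operatorname{sign}0$ is irrelevant. It is $1$ if all $|\theta_{1,i}|\ge3$. Near the origin, the loss pulls $\theta_1$ toward the basin named by the example. Deep inside an orthant, it asks $\theta_2$ to predict the labels of that orthant.

\subsection{Analysis}

\begin{thm}\label{thm:main}
For all integers $p,k\ge1$, the loss $\ell:\R^{40p+k}\times\calD\to[0,1]$ is $C^1$ and $3$-Lipschitz in $\theta$, and $\min\calL=0$ for every $\tau\in\calT$. Moreover:
\begin{enumerate}
\item[(1)] Let $N,B,\eps\le p$, and draw $\tau$ uniformly from $\calT$. Every $(\eps,\delta)$-DP $B$-bit algorithm given $N$ private and $m$ public examples from $\tau$ satisfies
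\[
\E\calL(\theta)\ \ge\ \frac12-\frac m{2k}-N\delta-2^{-4p}.
\]
For every $t>0$, it also satisfies $\Pr[\calL(\theta)\le\frac12-\frac m{2k}-t]\le e^{-2kt^2}+N\delta+2^{-4p}$.
\item[(2)] Let $\eps\in(0,1]$, $\delta\in(0,1)$ and $n\ge1$. One gradient step from the origin on one public example, followed by one step of $(\eps,\delta)$-DP-SGD on $n$ private examples, satisfies for every $\tau\in\calT$
\[
\E\calL(\theta)\ \le\ \exp\Big(-\frac n{8k}\Big)+2\exp\Big(-\frac{\eps^2n^2}{512\,k^2\ln(2/\delta)}\Big).
\]
\end{enumerate}
\end{thm}

The point $\theta_1=(4,\dots,4)$, $\theta_2=0$ has loss $1/2$ on every example. So for $m\ll k$ and $\delta\ll1/N$, part (1) says that the data is essentially useless. Table~\ref{tab:compare} is the case $p=N=n=m^2$ and $k=4m$. In that case the tail bound and Markov's inequality show that each algorithm in (1) has risk at least $1/4$ on a $1-o(1)$ fraction of $\calT$. In particular one distribution defeats a given public-only and a given private-only algorithm simultaneously, as in \cite{GHN}.

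The main step is to show that the private data could be replaced by data from an unrelated task with almost no effect.

\begin{lem}[Decoupling]\label{lem:decouple}
Let $M$ be uniform and $D\sim\tau_M^N$. Let the analyst's input $S$ be conditionally independent of $D$ given $M$. Let $(M',D')$ be a copy of $(M,D)$ that is independent of $(M,S)$. Let $\theta$ and $\theta'$ be the outputs of an $(\eps,\delta)$-DP $B$-bit algorithm on $(S,D)$ and $(S,D')$. If $N,B,\eps\le p$, then
\[
\mathrm{TV}\big((M,S,\theta),(M,S,\theta')\big)\le N\delta+2^{-4p}.
\]
\end{lem}

Full proofs of both statements are in Appendix~\ref{app:main}.

\begin{proof}[Proof Sketch of Theorem~\ref{thm:main}]
For Lemma~\ref{lem:decouple}, reveal the private examples one at a time. A new example affects the transcript directly, and also through its correlation with the later examples. Privacy bounds the first effect by a factor $e^\eps$, apart from mass $\delta$. A dimension count bounds the second by $4^N$. A Fourier calculation shows that, given the past, every function of the new example has correlation at most $2^{(N-r)/2}$ with every function of $M$. This outweighs both factors, and also a factor $2^B$ for the analyst's replies. The exceptional mass $\delta$ is accounted for separately and is never multiplied by these factors.

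After decoupling, the output depends on at most $m$ rows of $H$. The labels for all other rows are fair coins in whichever basin is chosen, which gives (1). For (2), the public step moves $\theta_1$ deep into a good basin. There the private gradients form a signed histogram of the head, which tolerates Gaussian noise.
\end{proof}

\mypar{Tightness}
Suppose $k\sqrt{\ln(2/\delta)}\ll p$, so that the dimension is $\Theta(p)$. None of the restrictions in (1) can be relaxed by much.
\begin{itemize}
\item \emph{Private examples.} For any $[0,1]$-valued loss, the exponential mechanism competes with any fixed set of $2^b$ models up to error $O(\sqrt{b/N}+b/(\eps N))$ \cite{MT,KLNRS}. The set $\{\pm4\}^{2r+k}$ contains a minimizer for each of our tasks, so $N=O(p)$ suffices for small constant risk at $\eps=1$. For any $G$-Lipschitz loss with minimizers in a ball of radius $R$ in $\R^d$, a net shows that $N=O(d\log(2+GR))$ suffices.
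\item \emph{Feedback.} The algorithm in (2) is a $40p$-bit algorithm, since the analyst only needs to send a basin.
\item \emph{Privacy.} The curator can obtain a public basin from half of its own data. Publishing a random example from that half is $(0,2/N)$-DP. Publishing the first example's basin with probability $0.99$, and a uniform basin otherwise, is $(O(p),0)$-DP.
\item \emph{Public examples.} An analyst with $n+1$ examples can run (2) alone. So in-distribution public data must be limited in any separation of this kind.
\end{itemize}

\subsection{Pretraining under distribution shift}\label{sec:ood}

The limit on $m$ disappears if the public task has the same good basins as the private task but different heads.

\begin{thm}\label{thm:ood}
Keep the loss of Theorem~\ref{thm:main}. Draw private examples from $\tau_M$, and public examples from the distribution obtained by replacing $H$ with $0$. Let $\calL$ be the population loss under $\tau_M$.
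\begin{enumerate}
\item[(1)] Let $N,B,\eps\le p$ and let $M$ be uniform. Every $(\eps,\delta)$-DP $B$-bit algorithm with $N$ private examples and any number of public examples has $\E\calL(\theta)\ge\frac12-N\delta-2^{-4p}$.
\item[(2)] Theorem~\ref{thm:main}(2) holds unchanged for every $M$.
\end{enumerate}
\end{thm}

For $k=1$, constant risk is reached with one public example followed by $O(\sqrt{\ln(2/\delta)}/\eps)$ private examples, whatever the dimension $d$. In the opposite order $\Omega(d)$ private examples are needed when $\delta=o(1/d)$, however much public data follows.

\mypar{Convex losses}
The order also matters in the standard setting of private stochastic convex optimization. The next two results are proved in Appendix~\ref{app:convex}.

\begin{thm}\label{thm:convex}
There are absolute constants $c,C>0$ such that the following holds for all integers $p\ge C$ and $1\le m\le p$. There are a convex $2$-Lipschitz loss on the ball of radius $2$ in dimension $O(pm^4)$ and a family of distributions such that:
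\begin{enumerate}
\item[(1)] If $N\le\sqrt p$ and $\delta\le c/N$, every $(1,\delta)$-DP $p$-bit algorithm with $N$ private and $m$ public examples has risk at least $c/m$ on some distribution in the family.
\item[(2)] Let $\eps\in(0,1]$, $\delta\in(0,1)$ and $n\le p$. Take one subgradient step on one public example, then one projected step of $(\eps,\delta)$-DP-SGD on $n$ private examples, within a $2m$-dimensional affine subspace determined by the public example. On every distribution in the family, the risk is at most
\[
C\exp\Big(-c\min\Big\{\frac nm,\ \frac{\eps^2n^2}{m^2\ln(2/\delta)}\Big\}\Big).
\]
\item[(3)] For the loss with $m=1$, there is a family of pairs $(\tau_{pub},\tau_{priv})$ for which (2) holds, and for which (1) holds with any number of public examples. Here risk is measured under $\tau_{priv}$.
\end{enumerate}
\end{thm}

Part (3) rules out $\Omega(\sqrt d)$ private examples in dimension $d$. This is optimal up to a factor $O(\sqrt{\log(1/\delta)})$, because private data alone gives risk $O(1/\sqrt N+\sqrt{d\log(1/\delta)}/(\eps N))$ \cite{BFTT}. In part (1) one might hope for the public-only rate $1/\sqrt m$. However, $1/m$ is the correct answer whenever one example determines a low-dimensional space in which to fine-tune.

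\begin{prop}\label{prop:reverse}
Let $\ell$ be convex and $2$-Lipschitz on the ball $\calC$ of radius $2$, in any dimension. Suppose a known map sends each example $z$ to a linear subspace $V(z)$ of dimension at most $k'$, and that
$\E_{z\sim\tau}\min_{V(z)\cap\calC}\calL\le\min_\calC\calL+\alpha$.
Then for every $m\ge1$, $\eps\in(0,1]$ and $\delta\in(0,1)$, an $(\eps,\delta)$-DP $0$-bit algorithm with $2m$ public and $O(m^3s\sqrt{k'})$ private examples from $\tau$ has risk at most $\alpha+O(1/m)$.
\end{prop}

The family in Theorem~\ref{thm:convex}(1) meets this hypothesis with $k'=2m+1$ and $\alpha=5e^{-p}$. The two bounds therefore match once $p$ and $N$ are large enough.

\section{Discussion}

There are tasks on which public data is useful only if it reaches private training in advance, in a message whose length is proportional to the number of parameters. Hardness of basin selection does not suffice for this, as the task of \cite{GHN} shows. Our tasks have the further property that there are many good basins, and the result of fine-tuning in one does not transfer to another.

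These are worst-case constructions, and we do not claim that practical networks hide their basins in the same way. The non-convex loss can be evaluated in polynomial time. The convex loss is a maximum of exponentially many affine functions, and we have not optimized the dependence of its dimension on $m$. It remains open whether comparable separations hold for generalized linear models or for well-conditioned quadratics.

\appendix

\section{Notation Reference}

\begin{center}
\begin{tabular}{ll}
\toprule
Notation & Meaning\\
\midrule
$p$, $r=20p$, $k$ & size parameters; $k$ is the length of a head\\
$m$ & number of public examples\\
$N$, $n$ & number of private examples in lower and upper bounds\\
$B$ & number of bits sent by the analyst\\
$M=\binom AH$ & task; $A$ determines the good basins and $H$ their heads\\
$h(x)$, $\lambda_z(x)$ & head of basin $x$; label given to $x$ by example $z$\\
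$s$ & noise scale $4\sqrt{\ln(2/\delta)}/\eps$\\
\bottomrule
\end{tabular}
\end{center}

\section{Missing Details from Section~\ref{sec:construct}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:decouple}}

For the $l$-th private example let $w_l=(y_l,e_{j_l})\in\F^{r+k}$, and let $u_l$ be the first half of its basin. The example is a function of
\[
Z_l=(w_l,\ \bar u_l,\ M^\top w_l,\ M\bar u_l),
\]
so we may regard $Z=(Z_1,\dots,Z_N)$ as the curator's input. Call $(w_l,\bar u_l)$ the $l$-th \emph{query}. The $2N$ query vectors are independent of each other and of $M$, and each takes any given value with probability at most $2^{-r}$.

Let $\calG$ be the event that $w_1,\dots,w_N$ are linearly independent and $\bar u_1,\dots,\bar u_N$ are linearly independent. Then
\begin{equation}\label{eq:G}
\Pr[\calG^c]\le2\sum_{l=1}^N2^{l-1-r}\le2^{N+1-r}.
\end{equation}
Write $P$ for the law of $Z$ with $M$ averaged out, and $\E_i$ for expectation conditional on $Z_{\le i}$ only.

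\begin{lem}\label{lem:ratio}
For every $i\in[N]$ and every $z\in\calG$ with $P(z)>0$, we have $P(z_{>i}\mid z_{\le i})\le4^NP(z_{>i}\mid z_{<i})$.
\end{lem}

\begin{proof}
Let $I\subseteq[N]$ have size $t$. By linear independence, the kernel of the linear map $M\mapsto(M^\top w_l,M\bar u_l)_{l\in I}$ has dimension $(r+k-t)(r+1-t)$. The map therefore has rank $f(t)=t(2r+k+1)-t^2$. So $P(z_I)$ equals $2^{-f(t)}$ times the probability of the queries in $I$. The query probabilities cancel in the ratio
\[
\frac{P(z_{>i}\mid z_{\le i})}{P(z_{>i}\mid z_{<i})}
=\frac{P(z)\,P(z_{<i})}{P(z_{-i})\,P(z_{\le i})}
=2^{-f(N)+f(N-1)+f(i)-f(i-1)}=4^{N-i}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:contract}
Let $\Delta$ be a real function of $Z_{\le i}$ with $\E_{i-1}\Delta=0$. Then
\[
\E_{i-1}\Big[\big(\E[\Delta\mid M,Z_{<i}]\big)^2\Big]\le2^{N-r}\,\E_{i-1}[\Delta^2].
\]
\end{lem}

\begin{proof}
Fix $Z_{<i}$. Let $E=\{w_l:l<i\}^\perp$ and $F=\{\bar u_l:l<i\}^\perp$. Conditionally, $M=M_0+X$, where $M_0$ is fixed and $X$ is uniform on $E\otimes F=\operatorname{span}\{ef^\top:e\in E,f\in F\}$. Write $\Delta=\Delta_\omega(X)$, where $\omega=(w,\bar u)$ is the $i$-th query. For a linear functional $\Psi$ on $E\otimes F$, let
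$\hat\Delta_\omega(\Psi)=\E_X[\Delta_\omega(X)(-1)^{\Psi(X)}]$.

Say that $\omega$ \emph{exposes} $\Psi$ if $\Psi(ef^\top)=0$ for all $e\in E\cap w^\perp$ and $f\in F\cap\bar u^\perp$. Adding such a matrix $ef^\top$ to $X$ does not change $Z_i$. Hence $\hat\Delta_\omega(\Psi)=0$ unless $\omega$ exposes $\Psi$.

We claim that a fixed $\Psi\ne0$ is exposed with probability at most $2^{N-r}$. Choose $f_0\in F$ such that the functional $e\mapsto\Psi(ef_0^\top)$ is nonzero on $E$. If this functional vanishes on $E\cap w^\perp$, then it equals $\ip w\cdot$ on $E$, because the field is $\F$. This confines $w$ to one coset of $E^\perp=\operatorname{span}\{w_l:l<i\}$, which has probability at most $2^{N-1-r}$. Otherwise, choose $e_0\in E\cap w^\perp$, depending only on $w$, with $\Psi(e_0f_0^\top)=1$. Exposure now requires the nonzero functional $f\mapsto\Psi(e_0f^\top)$ to vanish on $F\cap\bar u^\perp$. By the same argument this has probability at most $2^{N-1-r}$ over $\bar u$. The claim follows.

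Let $\Gamma(X)=\E_\omega\Delta_\omega(X)=\E[\Delta\mid M,Z_{<i}]$. By hypothesis $\hat\Gamma(0)=0$. For $\Psi\ne0$, Cauchy--Schwarz gives
\[
\hat\Gamma(\Psi)^2=\Big(\E_\omega\big[\one\{\omega\text{ exposes }\Psi\}\,\hat\Delta_\omega(\Psi)\big]\Big)^2\le2^{N-r}\,\E_\omega\hat\Delta_\omega(\Psi)^2 .
\]
Sum over $\Psi$ and apply Parseval's identity on both sides.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decouple}]
We first factor the law of the transcript. For a curator input $z$ and a fixed string of $B$ replies, the curator induces a probability distribution on transcripts with those replies. Sum these distributions over the $2^B$ strings. Let $b(t\mid z)$ be the density of the sum with respect to a measure $\nu$ that dominates it for each of the finitely many $z$. Let $a(t\mid S)$ be the probability that the analyst gives the replies in $t$ when fed the curator's messages in $t$. On input $(S,z)$ the transcript has density $a(t\mid S)\,b(t\mid z)$, and
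\begin{equation}\label{eq:rect}
0\le a\le1,\qquad\int b(t\mid z)\,d\nu(t)=2^B .
\end{equation}
The output is drawn from a fixed kernel applied to $S$ and the transcript. So it suffices to prove the bound with transcripts in place of outputs.

Abbreviate $b=b(t\mid Z)$. For a function $f$ of $(t,Z)$ define the seminorm
\[
\|f\|_*=\frac12\,\E_{M,S}\int a(t\mid S)\,\big|\E[f\mid M]\big|\,d\nu(t).
\]
Since $S$ and $Z$ are independent given $M$, the distance to be bounded equals
\[
\|b-\E_0b\|_*\le\sum_{i=1}^N\|\E_ib-\E_{i-1}b\|_* .
\]
Fix $i$. Let $Z^{(i)}$ be $Z$ with its $i$-th entry replaced by a fixed value. Split $b=b'+b''$, where
\[
b'=\one_\calG\cdot\min\{b(t\mid Z),\ e^\eps b(t\mid Z^{(i)})\},\qquad b''\ge0 .
\]

\mypar{The part $b''$}
For every value of $S$ and of $Z$, privacy of the transcript gives
\[
\int a(t\mid S)\big(b(t\mid Z)-e^\eps b(t\mid Z^{(i)})\big)_+d\nu\le\delta .
\]
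Also $\int ab\,d\nu=1$. Hence $\int ab''d\nu\le\delta+\one_{\calG^c}$. Holding the value of $S$ fixed and averaging over $Z$, we get $\int a\,\E_lb''\,d\nu\le\delta+\Pr[\calG^c\mid Z_{\le l}]$ for every $l$. Since $b''\ge0$, it follows that $\|\E_lb''\|_*\le\frac12(\delta+\Pr[\calG^c])$. Therefore
\begin{equation}\label{eq:bad}
\|\E_ib''-\E_{i-1}b''\|_*\le\delta+\Pr[\calG^c].
\end{equation}

\mypar{The part $b'$}
Let $\beta(t)=\E_{i-1}b(t\mid Z^{(i)})$. The dataset $Z^{(i)}$ does not involve $Z_i$, so Lemma~\ref{lem:ratio} gives
\[
0\le\E_ib'\le4^Ne^\eps\sum_{z_{>i}}P(z_{>i}\mid Z_{<i})\,b\big(t\mid(Z_{\le i},z_{>i})^{(i)}\big)=4^Ne^\eps\beta(t).
\]
As $\beta(t)$ is a function of $Z_{<i}$, the same bounds hold for $\E_{i-1}b'$. Thus $\Delta=\E_ib'-\E_{i-1}b'$ satisfies $|\Delta|\le4^Ne^\eps\beta(t)$ and $\E_{i-1}\Delta=0$. By Jensen's inequality and Lemma~\ref{lem:contract}, for each $t$,
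\[
\E\big|\E[\Delta\mid M]\big|\le\E\big|\E[\Delta\mid M,Z_{<i}]\big|\le2^{(N-r)/2}\,4^Ne^\eps\,\E\beta(t).
\]
Integrating over $t$ and using \eqref{eq:rect},
\begin{equation}\label{eq:good}
\|\Delta\|_*\le\tfrac12\,2^{(N-r)/2}\,4^Ne^\eps\,2^B\le\tfrac12\,2^{-5p}.
\end{equation}
The last step uses $N,B,\eps\le p$, $r=20p$ and $e\le2^{3/2}$.

By \eqref{eq:G}, $\Pr[\calG^c]\le\frac12 2^{-5p}$. Adding \eqref{eq:bad} and \eqref{eq:good} and summing over $i$ gives $N(\delta+2^{-5p})\le N\delta+2^{-4p}$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:ood}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The loss is a convex combination of two numbers in $[0,1]$. It is $C^1$ because $q$ vanishes on a neighborhood of the set where $\operatorname{sign}\theta_1$ jumps. Put $\phi_i=\phi(2-|\theta_{1,i}|)$. Since $(\phi')^2\le2(1-\phi)$,
\[
\|\nabla q\|^2\le2\sum_i(1-\phi_i)\prod_{l\ne i}\phi_l\le2 .
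\]
Here the sum is at most $1$ because it is the probability that exactly one of $2r$ independent events, with probabilities $1-\phi_i$, occurs. The gradients of $\ell_1$ and $\ell_2$ have norm at most $1$, so $\|\nabla\ell\|\le\sqrt2+1<3$. For a good basin $x$, \eqref{eq:label} gives $\calL(4x,4h(x))=0$.

\mypar{Proof of (1)}
The value $\calL(\theta)$ is a $[0,1]$-valued function of $(M,\theta)$. By Lemma~\ref{lem:decouple}, with $S$ the public dataset, it suffices to prove both bounds for $\theta'$ without the term $N\delta+2^{-4p}$.

Let $J\subseteq[k]$ be the set of indices that occur in $S$, so $|J|\le m$. Condition on $A$, $S$ and $\theta'$. The rows $H_j$ with $j\notin J$ remain independent and uniform. Write $\calL(\theta')=\frac1k\sum_j\calL_j$, where $\calL_j\in[0,1]$ is the expected loss on a fresh example with index $j$. The value $\calL_j$ depends on $H$ only through $H_j$.

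Let $j\notin J$. Flipping the last entry of $H_j$ negates every label in \eqref{eq:label}. As $\phi(t)+\phi(-t)=1$, the term $\ell_2$ has mean $1/2$ over $H_j$. Also $\ell_1\ge1/2$ always. So the variables $\calL_j$ with $j\notin J$ are independent and have mean at least $1/2$. Their sum has mean at least $(k-m)/2$, which gives the first bound. Hoeffding's inequality, for a deviation of $kt$ in a sum of at most $k$ terms, gives the second.

\mypar{Proof of (2)}
Let $\sigma=4ks/n$ and $R=4+\sigma\sqrt{2\ln(2r)}$. Let $x_0$ be the basin of the public example, which is good. The gradient of this example's loss at the origin is $(-x_0/(2\sqrt{2r}),0)$. A step of size $2R\sqrt{2r}$ therefore leads to $\theta^{(1)}=(Rx_0,0)$.

Near $\theta^{(1)}$ we have $q=1$, so $\nabla\ell(\theta^{(1)};z)=(0,-\lambda_z(x_0)e_j)$ for every $z\in\calD$. This gradient has norm $1$. Hence the DP-SGD step
\[
\theta=\theta^{(1)}-\frac{4k}n\Big(\sum_{l=1}^n\nabla\ell(\theta^{(1)};z_l)+\xi\Big),\qquad\xi\sim N(0,s^2I_{2r+k}),
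\]
is $(\eps,\delta)$-DP. It adds $N(0,\sigma^2)$ noise to each coordinate.

Take a fresh example with index $j$, and let $n_j$ be the number of private examples with that index. By \eqref{eq:label}, $h_j(x_0)\theta_{2,j}$ equals $4kn_j/n$ plus $N(0,\sigma^2)$ noise. Consider three bad events.
\begin{itemize}
\item Some $i$ has $x_{0,i}\theta_{1,i}<3$. The probability is at most $2r\,e^{-(R-3)^2/(2\sigma^2)}\le e^{-1/(2\sigma^2)}$.
\item The count $n_j$ is below $n/(2k)$. By the Chernoff bound, the probability is at most $e^{-n/(8k)}$.
\item The noise in $h_j(x_0)\theta_{2,j}$ is below $-1$. The probability is at most $e^{-1/(2\sigma^2)}$.
\end{itemize}
If none occurs, then $q(\theta_1)=1$, $\operatorname{sign}\theta_1=x_0$ and $h_j(x_0)\theta_{2,j}\ge1$, so the fresh example has loss $0$. Otherwise its loss is at most $1$. Finally, $1/(2\sigma^2)=\eps^2n^2/(512k^2\ln(2/\delta))$.
\end{proof}

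\begin{proof}[Proof of Theorem~\ref{thm:ood}]
The public dataset is still independent of the private one given $M$, so Lemma~\ref{lem:decouple} applies. Now $H$ is independent of $(A,S,\theta')$, and the proof of (1) goes through with $J=\emptyset$. The proof of (2) used only that the public example names a good basin, which is still true.
\end{proof}

\section{Convex Example}\label{app:convex}

For a convex loss, an average of good models is again good. We therefore make the good models correlate with a hidden vector $\mu$ that is hard to estimate privately. Each example shows $\mu$ on a small set of coordinates determined by its basin. A model whose correlation with $\mu$ comes from only a few basins is required to predict their heads.

\subsection{Construction}

Use the distributions $\tau_M$ of Section~\ref{sec:construction} with $k=2m$. Set
\[
Q=16m,\qquad K=C_0pm^2,\qquad I=[K]\times[Q],\qquad\kappa=\frac1{10Q}.
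\]
Here $C_0$ is a large absolute integer, and $p$ is large in terms of $C_0$. Constants in $\Omega(\cdot)$ do not depend on $C_0$.

\begin{lem}\label{lem:design}
There are sets $S_x\subseteq I$ of size $K$, one for each $x\in\calX$, such that:
\begin{enumerate}
\item[(a)] $0.95K/Q\le|S_x\cap S_{x'}|\le2K/Q$ for all distinct $x,x'$;
\item[(b)] $|S_x\cap S_{x'}\cap S_{x''}|\le2K/Q^2$ for all distinct $x,x',x''$;
\item[(c)] for every $A$ and every $i\in I$, the fraction $\pi_i$ of good basins $x$ with $i\in S_x$ is at most $2/Q$.
\end{enumerate}
\end{lem}

\begin{proof}
Let each $S_x$ contain one uniform element from each of the $K$ rows of $I$, with all choices independent. The counts in (a), (b) and (c) are binomial with means $K/Q$, $K/Q^2$ and $2^r/Q$. By Chernoff and union bounds, (a) or (b) fails with probability at most $3\cdot2^{6r}e^{-\Omega(C_0p)}$. Likewise (c) fails with probability at most $2^{r(r+1)}KQ\,e^{-2^r/(3Q)}$. Since $r=20p$ and $m\le p$, both bounds are below $1/2$.
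\end{proof}

For $\mu\in[-1,1]^I$, an example from $\tau_{M,\mu}$ is a pair $(z,g)$ with $z=(x,j,y,c)\sim\tau_M$. The vector $g\in\R^I$ vanishes off $S_x$. For $i\in S_x$, the values $\sqrt K g_i$ are independent signs with means $\mu_i$. The data domain consists of all pairs $(z,g)$ with $z\in\calD$ and with $g$ equal to $\pm1/\sqrt K$ on $S_x$ and $0$ elsewhere. In particular $\|g\|=1$.

Call $\mu$ \emph{admissible} if $\sum_{i\in S_x\cap S_{x'}}\mu_i^2\ge0.3K/Q$ for all $x\ne x'$. For uniform $\mu$ we have $\E\mu_i^2=1/3$, and $0.95/3>0.3$. By (a) and Hoeffding's inequality, a uniform $\mu$ is inadmissible with probability at most $2^{4r}e^{-\Omega(K/Q)}\le e^{-p}$.

The family for parts (1) and (2) consists of all $\tau_{M,\mu}$ with $\mu$ admissible. For part (3), a task also specifies a good basin $x_0$. Then $\tau_{priv}=\tau_{M,\mu}$, and $\tau_{pub}$ is obtained from it by setting $H=0$ and conditioning on $x=x_0$.

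The model is $\theta=(\theta_1,\theta_{2,1},\dots,\theta_{2,k})\in(\R^I)^{k+1}$ with $\|\theta\|\le2$, so the dimension is $O(pm^4)$. Let $\chi_x=\one_{S_x}/\sqrt K$. For $X\subseteq\calX$, let $T_X=I\setminus\bigcup_{x'\in X}S_{x'}$. Define
\begin{align*}
f_X(\theta;z,g)&=\kappa-\sum_{i\in T_X}\theta_{1,i}\,g_i-\frac1{\sqrt m}\sum_{x'\in X}\lambda_z(x')\ip{\theta_{2,j}}{\chi_{x'}},\\
\ell(\theta;z,g)&=\max\big\{f_X(\theta;z,g)_+\ :\ X\subseteq\calX\setminus\{x\},\ |X|\le m\big\}.
\end{align*}
By (a), $0\le\ip{\chi_x}{\chi_{x'}}\le1/(8m)$ for $x\ne x'$. Hence $\|\nabla f_X\|^2\le1+9/8$. So $\ell$ is convex and $2$-Lipschitz, with values in $[0,5]$.

\subsection{A fingerprinting lemma}

We need a version of the standard fingerprinting bound in which each example shows only some coordinates.

\begin{lem}\label{lem:fp}
Let $\mu$ be uniform on $[-1,1]^T$, and fix sets $U_1,\dots,U_N\subseteq T$ of size at most $K$. Given $\mu$, let $Y_{l,i}$ for $l\in[N]$ and $i\in U_l$ be independent signs with means $\mu_i$. Let $O$ be the output of a $(1,\delta)$-DP algorithm on $(Y_1,\dots,Y_N)$, and suppose that $\|O\|\le1$ always. Then $\E\ip O\mu\le N(1+\delta\sqrt K)$.
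\end{lem}

\begin{proof}
Let $N_i=|\{l:i\in U_l\}|$ and $\Sigma_i=\sum_{l:i\in U_l}Y_{l,i}$. Under the uniform prior, $\E[\mu_i\mid Y]=\Sigma_i/(N_i+2)$. For $i\in U_l$ put
\[
R_{l,i}=Y_{l,i}-\E[Y_{l,i}\mid Y_{-l}]=Y_{l,i}-\frac{\Sigma_i-Y_{l,i}}{N_i+1}.
\]
Summing over $l$ gives $\sum_lR_{l,i}=2\Sigma_i/(N_i+1)$. So $\E[\mu_i\mid Y]=\gamma_i\sum_lR_{l,i}$, where $\gamma_i=\frac{N_i+1}{2(N_i+2)}\le\frac12$. Since $O$ and $\mu$ are independent given $Y$,
\[
\E\ip O\mu=\sum_l\E W_l,\qquad W_l=\sum_{i\in U_l}\gamma_iO_iR_{l,i},\qquad|W_l|\le\sqrt K .
\]
Define $W_l'$ in the same way, but with $O$ computed after replacing $Y_l$ by a fixed vector. Given $Y_{-l}$, the $R_{l,i}$ are independent, centered, of variance at most $1$, and independent of this new output. Hence $\E(W_l')^2\le1/4$ and $\E(W_l')_+=\frac12\E|W'_l|\le1/4$. Privacy, applied for each fixed $Y$, gives $\Pr[W_l>t]\le e\Pr[W_l'>t]+\delta$. Integrating over $t\in[0,\sqrt K]$ yields $\E W_l\le e/4+\delta\sqrt K$.
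\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}

We prove the claims of (3) together with (1) and (2), starting with the upper bound.

\mypar{Proof of (2)}
Let $(z_0,g_0)$ be the public example and $x_0$ its basin. All pieces $f_X$ equal $\kappa$ at the origin. The piece $X=\emptyset$ gives the subgradient $(-g_0,0)$, and a unit step leads to $(g_0,0)$. We fine-tune over the points $\theta(w)$, $w\in[-1,1]^k$, given by
\[
\theta_1=g_0,\qquad\theta_{2,j}=2\kappa\sqrt m\,w_j\,\chi_{x_0}.
\]
They lie in the ball, since $\|\theta(w)\|^2\le1+4\kappa^2mk<4$. For any example in the domain,
\begin{equation}\label{eq:piece}
f_X(\theta(w);z,g)=\kappa-\sum_{i\in T_X}g_{0,i}\,g_i-2\kappa\rho_Xw_j,\qquad
\rho_X=\sum_{x'\in X}\lambda_z(x')\ip{\chi_{x_0}}{\chi_{x'}}.
\end{equation}
We have $|\rho_X|\le1/8$ if $x_0\notin X$, and $|\rho_X-\lambda_z(x_0)|\le1/8$ if $x_0\in X$.

Call an example from $\tau_{M,\mu}$ \emph{regular} if $x\ne x_0$ and $\ip{g_0}g\ge1/(4Q)$. Given $x\ne x_0$, the quantity $K\ip{g_0}g$ is a sum of at most $2K/Q$ independent signs. Its mean is at least $0.3K/Q$ by admissibility. So, over the draw of both examples, regularity fails with probability at most $2^{-r}+e^{-\Omega(K/Q)}\le e^{-p}$. For a regular example the pieces behave as follows.
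\begin{itemize}
\item Suppose $x_0\notin X$. By (b), the sum over $T_X$ in \eqref{eq:piece} is at least $\frac1{4Q}-\frac{2m}{Q^2}=\frac1{8Q}=\frac54\kappa$. Hence $f_X\le\kappa-\frac54\kappa+\frac14\kappa=0$ for all $w\in[-1,1]^k$.
\item Suppose $x_0\in X$. Such pieces exist because $x\ne x_0$. The sum over $T_X$ vanishes, so $f_X=\kappa-2\kappa\rho_Xw_j$, and $h_j(x_0)\rho_X\ge7/8$.
\end{itemize}
Thus a regular example has loss $0$ whenever $w_j=h_j(x_0)$. Taking $w=h(x_0)$ and averaging over the public example gives
\begin{equation}\label{eq:opt}
\min\calL\le\E\,\calL\big(\theta(h(x_0))\big)\le5e^{-p}.
\end{equation}
This also verifies the hypothesis of Proposition~\ref{prop:reverse}, with $V$ the linear span of the points $\theta(w)$.

For each private example choose, by a fixed rule, a subgradient of $w\mapsto\ell(\theta(w);z_l,g_l)$ at $w=0$. By \eqref{eq:piece} it has the form $-\frac94\kappa\,\beta_le_{j_l}$ with $|\beta_l|\le1$, for every example in the domain. For a regular example only pieces with $x_0\in X$ are active at $w=0$, so $h_{j_l}(x_0)\beta_l\ge7/9$. Output $\theta(w)$, where
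\[
w=\Pi_{[-1,1]^k}\Big(\frac{8k}n\Big(\sum_{l=1}^n\beta_le_{j_l}+\xi\Big)\Big),\qquad\xi\sim N(0,s^2I_k).
\]
This is a projected step of $(\eps,\delta)$-DP-SGD.

Take a fresh example with index $j$. Suppose that it and all private examples are regular, that at least $n/(2k)$ private examples have index $j$, and that $h_j(x_0)\xi_j\ge-n/(4k)$. Since $8(\frac7{18}-\frac14)>1$, we get $w_j=h_j(x_0)$, and the fresh example has loss $0$. The risk is therefore at most
\[
5\big((n+1)e^{-p}+e^{-n/(8k)}+e^{-n^2/(32k^2s^2)}\big).
\]
As $k=2m$ and $n\le p$, this has the stated form. The argument holds for each fixed good $x_0$ and uses only $x_0$ and $g_0$ from the public example. It therefore covers (3) as well.

\mypar{Proof of (1)}
Draw $M$ and $\mu\in[-1,1]^I$ uniformly and independently. For (3), also draw a uniform good basin $x_0$. Let $X$ be the set of basins in the public dataset. In both settings $X$ consists of at most $m$ good basins. For the output $\theta$, define
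\[
V_j=\sum_{x'\in X}h_j(x')\ip{\theta_{2,j}}{\chi_{x'}},\qquad\zeta=\frac1k\big|\{j:V_j\le0\}\big| .
\]
If a fresh example has $x\notin X$, then $f_X$ is one of its pieces. If it has $x\in X$, then $g$ vanishes on $T_X$. Using \eqref{eq:label} and $\ell\ge0$, in either case
\[
\ell(\theta;z,g)\ge\one\{V_j\le0\}\Big(\kappa\,\one\{x\notin X\}-\sum_{i\in T_X}\theta_{1,i}g_i\Big).
\]
The index $j$ is independent of $(x,g)$. Also $\Pr[x\notin X]\ge1/2$ and $\E g_i=\pi_i\mu_i/\sqrt K$. Hence
\begin{equation}\label{eq:lower}
\calL(\theta)\ge\frac{\kappa\zeta}2-\frac\zeta{\sqrt K}\sum_{i\in T_X}\pi_i\,\theta_{1,i}\,\mu_i .
\end{equation}

To bound the first term, fix $\mu$. A curator given $z_1,\dots,z_N$ can draw $g_1,\dots,g_N$ itself. This preserves privacy, as one sees by coupling the draws for the unchanged examples. So Lemma~\ref{lem:decouple} applies, and $\zeta$ is a $[0,1]$-valued function of $(M,S,\theta)$. In the decoupled experiment, condition on $A$, the public dataset and the output. At least $k-m=k/2$ rows $H_j$ remain uniform, and in setting (3) all rows do. Flipping the last entry of such a row negates $V_j$, so $\Pr[V_j\le0]\ge1/2$. Returning to the real experiment,
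\[
\E\zeta\ge\tfrac14-N\delta-2^{-4p}.
\]

To bound the second term, condition on $M$, the public dataset, $z_1,\dots,z_N$, and the coordinates of $\mu,g_1,\dots,g_N$ outside $T_X$. The public dataset involves no coordinate of $\mu$ in $T_X$, so these coordinates are still independent and uniform. The vector
$O=\frac Q4\zeta\,(\pi_i\theta_{1,i})_{i\in T_X}$
is now a post-processing of $\theta$. It is therefore a $(1,\delta)$-DP function of the remaining signs. By (c) and $\|\theta\|\le2$ we have $\|O\|\le1$. Lemma~\ref{lem:fp}, with $U_l=S_{x_l}\cap T_X$, bounds the expectation of the subtracted term in \eqref{eq:lower} by $\frac4Q(N/\sqrt K+N\delta)$.

We have $N/\sqrt K\le C_0^{-1/2}$ and $N\delta\le c$. For large $C_0$ and $p$ and small $c$, it follows that
\[
\E\calL(\theta)\ge\frac1Q\Big(\frac1{20}\Big(\frac14-c-2^{-4p}\Big)-\frac4{\sqrt{C_0}}-4c\Big)\ge\frac1{100Q}.
\]
Inadmissible $\mu$ contribute at most $5e^{-p}$ to this expectation. By \eqref{eq:opt}, some admissible task has risk at least $\frac1{100Q}-10e^{-p}\ge\frac1{3200m}$. The last step uses $m\le p$ and that $p$ is large. \qed

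\subsection{Proof of Proposition~\ref{prop:reverse}}

We use the standard guarantee for projected SGD on a convex $2$-Lipschitz loss. With start $\theta_0$, step size $\eta$ and $T$ fresh examples, the averaged iterate has expected population loss at most
\begin{equation}\label{eq:sgd}
\calL(\theta)+\frac{\E\|\theta_0-\theta\|^2}{2\eta T}+2\eta
\end{equation}
for every fixed feasible $\theta$.

Consider a procedure that takes $m^2+1$ examples. It reads $V(z)$ from the first, and runs SGD over $V(z)\cap\calC$ on the rest with $\eta=1/m$. Its output $\hat\theta\in V(z)\cap\calC$ satisfies $\E\calL(\hat\theta)\le\min\calL+\alpha+O(1/m)$. By convexity, the deterministic point $\bar\theta=\E\hat\theta$ satisfies the same bound.

The curator runs this procedure on $J=\lceil ms\sqrt{k'}\rceil$ disjoint groups of private examples. It releases
\[
\tilde\theta=\frac1J\Big(\sum_{l=1}^J\hat\theta_l+\xi\Big),\qquad\xi\sim N(0,4s^2I).
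\]
The sum has sensitivity at most $4$, so the release is $(\eps,\delta)$-DP.

The analyst forms $U=V(z_1)+\dots+V(z_m)$ from its first $m$ examples, so $\dim U\le mk'$. For the analysis only, complete each $z_i$ to a group using $m^2$ further independent examples. This gives $m$ independent copies of $\hat\theta$ that lie in $U$. Their average shows that $\E\operatorname{dist}(\bar\theta,U)^2\le4/m$. Since $U$ is independent of $\tilde\theta$,
\[
\E\|\Pi_U\tilde\theta-\bar\theta\|^2
=\E\operatorname{dist}(\bar\theta,U)^2+\E\|\Pi_U(\tilde\theta-\bar\theta)\|^2
\le\frac4m+\frac4J+\frac{4s^2mk'}{J^2}\le\frac{12}m .
\]
Projection onto $\calC$ does not increase the distance to $\bar\theta$. The analyst starts from $\theta_0=\Pi_\calC\Pi_U\tilde\theta$ and runs SGD over $\calC$ on its other $m$ examples, with $\eta=1/m$. By \eqref{eq:sgd}, the result has expected loss at most $\calL(\bar\theta)+8/m\le\min\calL+\alpha+O(1/m)$. \qed

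\end{document}
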